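# Turnstile Algorithms with Small Final Space Need Not Be Linear Sketches Until Streams Are Exponentially Long

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Nguyễn and Woodruff showed that a turnstile streaming algorithm for a problem on $\{-m,\ldots,m\}^n$ can be replaced by a linear sketch, with a logarithmic loss in space. Their theorem charges the algorithm only for its *final space* $S$, the memory it holds when the frequency vector lies in that box. In exchange, the algorithm must be correct on streams whose length is at least doubly exponential in $n$. Polynomial length is now known to suffice for algorithms whose memory is small at all times. *How long must the streams be under the original measure?*

We show that the required length is exponential in $S$. For every fixed $\alpha>0$ and every $S\ge \mathrm{polylog}(n)$, we give a promise problem on $\{-1,0,1\}^n$ that has a randomized algorithm with final space $S$ on streams of length $2^{\Omega(S)}$, although every linear sketch for it needs $n^{1-\alpha}$ bits. Conversely, for any problem and any $m$, correctness on streams of length $(nm)^{O(S)}$ yields a non-uniform sketch with $S+O(1)$ rows and entries in $\{-1,0,1\}$, at the cost of an arbitrarily small constant increase in error. For $n\le m\le\mathrm{poly}(n)$, the two lengths become $2^{\Omega(S/\log n)}$ and $2^{O(S)}$. For these $m$ and for $m=1$, and for $\mathrm{polylog}(n)\le S\le n^{1-2\alpha}$, this determines the exponent up to a factor $O(\log n)$.

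# 1 Introduction

A turnstile stream is a sequence of increments and decrements to the coordinates of a vector $x\in\mathbb Z^n$ that starts at zero. An algorithm reads the stream once and then answers a question about $x$. The final vector is promised to lie in the box $\{-m,\ldots,m\}^n$, but the intermediate vectors may lie anywhere. The standard way to design such an algorithm is to store a linear sketch $Ax$ for a random matrix $A$.

Building on work of Ganguly [8], Li, Nguyễn and Woodruff [17] proved that this method is universal. They first make the algorithm path independent, so that its state depends only on $x$, and then express the state by an integer matrix. Their assumption on memory is weak: they count only the states reached by streams that *end* in the box. We call the resulting measure *final space*. An algorithm may allocate any amount of memory while $x$ is outside the box, provided it releases that memory when $x$ returns. The measure is still in use. Khanna, Padaki, Singal and Waingarten [15] show, for scale-invariant decision problems, that final space on $\{0,1\}^n$ bounds the number of rows of a sketch with entries of size $O(n^{n/2})$. This underlies the lower bounds for diameter estimation in [15, 19].

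The assumption on correctness, in contrast, is very strong. The reduction of [17] and its extensions [1] need streams of length more than $2^{2^n}$, as discussed in [14], and several works have asked whether this is necessary. Kallaugher and Price [14] separate streaming from sketching, with space $O(\log n)$ against $\tilde\Omega(n^{1/3})$, for streams of linear length and for binary streams. They obtain a similar separation when intermediate entries stay below twice the final bound. They also give a reduction for deterministic algorithms with length exponential in the space. Hosseini, Lovett and Yaroslavtsev [11] show that polynomial length suffices for modular updates. Jiang, Liu and Yu [12] obtain a polynomial-length reduction over the integers.

These short-stream reductions assume that memory is small in the middle of the stream. They therefore leave open how far the length can be reduced in the theorem of [17] itself.

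**Our Contributions:** We show that the length can be reduced to a single exponential in the final space, and no further.

Our example (Theorem 7) is a partial Boolean function. Its algorithm is correct on all streams of length at most $L$ and has final space
$$O\big((\log L+\mathrm{polylog}\,n)\log(2m)\big).$$
The space bound holds for every random seed and for streams of every length. Every path independent algorithm for the function needs $n^{1-\alpha}$ bits, where $\alpha>0$ is any fixed constant. This includes linear sketches over the integers and over any moduli. For $L,m\le\mathrm{poly}(n)$, the gap is polylogarithmic against nearly linear. A polynomial gap persists at $L=2^{n^{1-2\alpha}}$.

Our reduction (Theorem 11) applies to every relation and needs only singly exponential length. It also improves the sketch. The matrix has entries in $\{-1,0,1\}$, and the sketch is correct on the whole box. At length $(nm)^{O(S)}$, the number of rows exceeds the final space on $\{0,1\}^n$ by only a constant. Up to this constant, we thus obtain the row bound of [15] without scale invariance or large entries.

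The table compares the two results for constant error and $\mathrm{polylog}(n)\le S\le n^{1-2\alpha}$.

| Box | A sketch may need $n^{1-\alpha}$ bits at length | A sketch with $S+O(1)$ rows exists at length |
|---|---|---|
| $m=1$ | $2^{\Omega(S)}$ | $2^{O(S\log n)}$ |
| $n\le m\le \mathrm{poly}(n)$ | $2^{\Omega(S/\log n)}$ | $2^{O(S)}$ |

We do not close the remaining logarithmic gap in the exponent. Our example may use $\mathrm{poly}(n)$ memory outside the box, so it is consistent with [12].

*Shrinking the Box:* The path independence step of [17] keeps the box fixed, while their step to an integer matrix shrinks it by a factor $2n$. One might hope that a little shrinking permits short streams. Theorem 7 allows the sketch to be correct only on a box that is $r$ times smaller, for $r$ up to a small power of $n$, at a cost of $\mathrm{poly}(r)$ in the space of the algorithm. For $m\le\mathrm{poly}(n)$, it follows that no reduction can have shrinkage $n^{o(1)}$, length $2^{n^{o(1)}}$ and space overhead $n^{o(1)}$ at once. The example does not cover shrinkage as large as $2n$.

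*Communication Complexity:* A main use of [17] is to transfer lower bounds from simultaneous communication to streaming. Our sketching lower bound is proved in the two-player simultaneous model. For final space, such a transfer is therefore false in general at the lengths in the middle column of the table. Theorem 11 makes it valid, with a logarithmic loss, at the lengths in the last column.

*Non-uniformity.* The algorithm in our example is explicit. As in [17], the sketch produced by our reduction is non-uniform, and we do not bound the resources needed to describe its matrix or to decode it.

**Our Techniques:** The example starts from the symmetric index problem of Feldman et al. [7]. Each half of the input holds a string and a pointer into the other string. We also use an idea of Kallaugher and Price [14]: the part of the input that is completed last can be read from its increments. Their argument needs every entry to stay in a small box, whereas our streams may make any entries arbitrarily large. We therefore encode each half as the tensor product of a locally decodable encoding of the string and a nearly orthogonal encoding of the pointer. A sample of $O(\log(nL))$ entries then does one of two things at every time. Either it exhibits an entry outside the box, which entitles the algorithm to track every pointer, or it leaves a short list of pointers to track.

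The reduction follows [11, 12] in feeding the algorithm many independent random increments and conditioning on its states. These increments take the vector out of the box, where the states may be large. We cannot simply undo them, since that destroys their independence. Instead, we follow each increment by a *tour*, a long random stream of frequency zero that is independent of everything else. The tour need not bring the true vector back to the box. It only has to do so for some other history that the algorithm cannot distinguish from the true one. The algorithm must then release its memory in both histories. A discrete Brunn–Minkowski inequality shows that a tour of singly exponential length achieves this. We finish with an entropy argument in the spirit of [13], and with a maximal set of coordinates chosen like the dissociated set in Chang's lemma [6].

# 2 Preliminaries

**Notation.** Write $[k]=\{1,\ldots,k\}$ and $\mathbb Z_{|m|}=\{-m,\ldots,m\}$. The function $\log$ has base 2, while entropy and mutual information are measured in nats. We write $d_{TV}(X,Y)$ for the total variation distance between the laws of $X$ and $Y$. We use Pinsker's inequality, $d_{TV}\le\sqrt{D_{KL}/2}$. We also use that if $X_1,\ldots,X_t$ are independent, then
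$$\sum_i I(X_i;Y)\le H(Y).\tag{1}$$

**Stream Automata and Final Space.** A stream $\sigma$ is a finite sequence of updates $\pm e_i$, and $\operatorname{freq}\sigma$ is their sum. For $v\in\mathbb Z^n$, fix a stream $\langle v\rangle$ with frequency $v$ and length $\|v\|_1$. Concatenation is denoted by $\circ$.

A deterministic automaton has a possibly infinite set of states, an initial state $o$, a transition function $\oplus$, and an output function $\phi$ defined on all states. A randomized automaton $\mathcal A$ draws a uniform seed $\rho$ of fixed length and runs a deterministic automaton $\mathcal A_\rho$. The following is the space measure of [17].

**Definition 1.** *Let $C(\mathcal A_\rho,m)=\{o\oplus\sigma:\operatorname{freq}\sigma\in\mathbb Z^n_{|m|}\}$. The final space of $\mathcal A$ is*
$$S(\mathcal A,m)=\max_\rho\big\{|\rho|+\log|C(\mathcal A_\rho,m)|\big\}.$$

A problem specifies a set of valid outputs for each vector. For a partial function, every output is valid outside its domain.

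**Definition 2.** *An automaton solves a problem on $\mathbb Z^n_{|m|}$ with error $\delta$ up to length $L$ if, for every stream of length at most $L$ with frequency in $\mathbb Z^n_{|m|}$, its output is valid with probability at least $1-\delta$.*

We call a deterministic automaton *path independent* if $o\oplus\sigma$ depends only on $\operatorname{freq}\sigma$. Storing $Ax$, or the image of $x$ under any group homomorphism, gives such an automaton.

**Sumsets.** The case $h=1$ of the next inequality is due to Landau, Logan and Shepp [16] and to Brown, Keane, Moran and Pearce [5]; see also [4, Theorem 1.4]. The general case is from a recent preprint of Gonçalves and Radchenko [10]. We need it only for the case $h>1$ of Theorem 11.

**Theorem 1.** *For nonempty sets $U_1,\ldots,U_t\subseteq\{0,\ldots,h\}^n$,*
$$|U_1+\cdots+U_t|\ge\big(|U_1|\cdots|U_t|\big)^{\kappa_t/t},\qquad \kappa_t=\frac{\log(th+1)}{\log(h+1)}.$$

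**Codes and Samplers.** We use three standard explicit objects. The first comes from small-bias spaces, and the second from walks on expanders.

**Lemma 2** ([2])**.** *For $n\ge2$ and $0<\gamma<1$, there are a power of two $\ell=O(\gamma^{-2}\log^2n)$ and vectors $c_1,\ldots,c_n\in\{-1,1\}^\ell$ with $|c_p\cdot c_{p'}|\le\gamma\ell$ for all $p\ne p'$.*

**Lemma 3** ([9]; see [20])**.** *Let $|\Omega|$ be a power of two and $0<\xi,\eta<1/2$. Using $\log|\Omega|+O(\xi^{-2}\log(1/\eta))$ random bits, one can sample $O(\xi^{-2}\log(1/\eta))$ points of $\Omega$ with the following property. For each fixed $g:\Omega\to[-1,1]$, the sample mean of $g$ is within $\xi$ of its true mean with probability at least $1-\eta$.*

The third is a binary Reed–Muller locally decodable code [3, 21]. We verify its parameters in Appendix A.

**Lemma 4.** *Fix $0<\alpha<1$. For all sufficiently large $n$ and all $\sqrt n\le N\le n$, there are a power of two $B\le N$, an integer $k$ with $Nn^{-\alpha/3}\le k\le B$, and a code $E:\{-1,1\}^k\to\{-1,1\}^B$ with the following decoder. Given $i\in[k]$ and at most $\log n$ random bits, it nonadaptively reads $(\log n)^{O(1/\alpha)}$ positions of a word. For each fixed word within Hamming distance $B/2000$ of $E(z)$, it returns $z_i$ with probability at least $1-1/200$.*

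# 3 An Automaton That Is Not a Sketch

Fix $0<\alpha<1$ and let $n$ be sufficiently large. Let $1\le a\le m$ be integers with $r=m/a\le n^{\alpha/10}$. The main case is $a=m$. Put
$$\beta=10^{-5},\qquad \gamma=\frac{\beta}{2r^2},\qquad \xi=\frac{\beta}{r^2},\qquad D=\frac{2r^2}{\beta}.$$
Take the vectors $c_p$ from Lemma 2, so that $\ell=O(r^4\log^2n)$. Take the code $E$ from Lemma 4 with $N=\lfloor n/(2\ell)\rfloor\ge\sqrt n$. Then
$$k=\Omega\big(n^{1-2\alpha/5-\alpha/3}/\log^2n\big),\quad\text{and so}\quad k\ge72\,n^{1-\alpha}.\tag{2}$$

We view the first $2B\ell$ coordinates of $x$ as a pair $(u,v)$ of $B\times\ell$ matrices. The $j$-th row of $u$ is $u_j$. For a string $z\in\{-1,1\}^k$ and a *pointer* $p\in[k]$, let $M(z,p)$ be the matrix whose $j$-th row is $aE(z)_jc_p$. Since $E$ is injective and $c_p\ne\pm c_{p'}$ for $p\ne p'$, this matrix determines $z$ and $p$.

**Definition 3.** *The partial function $f$ is defined at $x$ if $u=M(z,p)$ and $v=M(z',q)$ with $z_q=z'_p$, and the remaining coordinates of $x$ are zero. Its value is the common bit $z_q=z'_p$.*

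**Lemma 5.** *Suppose that a distribution on path independent automata computes $f$ with error at most $1/3$, and that each automaton has at most $K$ states on $\mathbb Z^n_{|a|}$. Then $\log K\ge k/72$.*

*Proof.* Choose $b\in\{-1,1\}$ and $p,q\in[k]$ independently and uniformly. Then choose $z$ and $z'$ independently and uniformly subject to $z_q=b$ and $z'_p=b$. By averaging, some deterministic automaton has error at most $1/3$ on this distribution. Let $F(x)$ be its state at frequency $x$.

If $F(x)=F(x')$, then $F(x+y)=F(x'+y)$ for every $y$. Applying this twice shows that $F(u,v)$ is determined by $F_1=F(u,0)$ and $F_2=F(0,v)$.

Fix $p$, and for the moment let $z$ be uniform. Let $\Delta_{p,q}$ be the total variation distance between the laws of $F_1$ given $z_q=1$ and given $z_q=-1$. Each law is at distance $\Delta_{p,q}/2$ from their average, so Pinsker's inequality gives $I(z_q;F_1)\ge\Delta_{p,q}^2/2$. By (1) and Cauchy–Schwarz,
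$$\mathbb E_q\,\Delta_{p,q}\le\sqrt{2\ln K/k}.$$
The same bound holds for $F_2$, with $p$ and $q$ exchanged.

Given $b,p,q$, the variables $F_1$ and $F_2$ are independent. Hence, on average over $(p,q)$, the laws of $(F_1,F_2)$ for the two values of $b$ are at distance at most $2\sqrt{2\ln K/k}$. Guessing $b$ with probability $2/3$ requires this distance to be at least $1/3$, even when $p$ and $q$ are known. Thus $\log K\ge\ln K\ge k/72$. □

We turn to the algorithm. For a matrix $u$, let $\bar u$ be obtained by clipping each entry to $[-m,m]$. Let $\mathrm{out}(u)$ be the fraction of entries that clipping changes. The *weight* of a pointer $p$ is
$$W_p(u)=\mathbb E_j\Big(\frac{\bar u_j\cdot c_p}{a\ell}\Big)^2=\mathbb E_{j,i,i'}\,\frac{\bar u_{ji}\,\bar u_{ji'}\,c_p(i)\,c_p(i')}{a^2},\tag{3}$$
where $(j,i,i')$ is uniform in $\Omega=[B]\times[\ell]\times[\ell]$.

The algorithm samples triples from $\Omega$ before the stream starts. For each sampled triple it maintains the exact values of $u_{ji},u_{ji'},v_{ji},v_{ji'}$, which we call the *stored entries*. Let $\widehat W_p(u)$ be the sample mean of the last expression in (3). Define a set of pointers $\mathrm{List}(u)$ by the first rule that applies:

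1. If a stored entry of $u$ is outside $[-m,m]$, then $\mathrm{List}(u)=[k]$.
2. If $\{p\in[k]:\widehat W_p(u)\ge2\beta\}$ has at most $D$ elements, then $\mathrm{List}(u)$ is this set.
3. Otherwise $\mathrm{List}(u)=\emptyset$.

Define $\mathrm{List}(v)$ in the same way. Call the sample *accurate for $u$* if $|\widehat W_p(u)-W_p(u)|\le\beta$ for every $p$, and the fraction of sampled triples with $|u_{ji}|>m$ is within $\xi$ of $\mathrm{out}(u)$.

For an integer vector $y$, let $\mathrm{res}(y)$ be its entrywise residue modulo $4m+1$, taken in $[-2m,2m]$. The second part of the next lemma says that increments measured from a time when $p$ is not listed reveal most of a codeword.

**Lemma 6.** *Suppose that the sample is accurate for $u$.*

1. *If $u=M(z,p)$, then $\mathrm{List}(u)=\{p\}$.*
2. *If $p\notin\mathrm{List}(u)$, then for every $z$, the number $\mathrm{res}\big(M(z,p)_j-u_j\big)\cdot c_p$ has sign $E(z)_j$ for all but at most $B/2000$ rows $j$.*

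*Proof.* Suppose that $t$ pointers have weight at least $\beta$. The Gram matrix of their vectors has operator norm at most $\ell(1+t\gamma)$, and $\|\bar u_j\|_2^2\le m^2\ell$ for all $j$. Summing (3) over these pointers gives
$$t\beta\le r^2(1+t\gamma)=r^2+t\beta/2.$$
Thus $t\le D$. By accuracy, at most $D$ pointers have $\widehat W_p(u)\ge2\beta$, so the third rule is not used.

If $u=M(z,p)$, then all entries lie in $[-m,m]$. Moreover $W_p(u)=1$, and every other weight is at most $\gamma^2<\beta$. This proves the first part.

If $p\notin\mathrm{List}(u)$, then the second rule was used. By accuracy, $\mathrm{out}(u)\le\xi$ and $W_p(u)<3\beta$. By Markov's inequality, at most a $12\beta$ fraction of the rows have $|\bar u_j\cdot c_p|\ge a\ell/2$. Likewise, at most an $8r\xi\le8\beta$ fraction have more than $\ell/(8r)$ entries outside $[-m,m]$. Together these are at most $20\beta B\le B/2000$ rows.

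Let $j$ be any other row. The vectors $\mathrm{res}(M(z,p)_j-u_j)$ and $M(z,p)_j-\bar u_j$ both have entries in $[-2m,2m]$, and they agree wherever $|u_{ji}|\le m$. Therefore
$$\Big|\mathrm{res}\big(M(z,p)_j-u_j\big)\cdot c_p-a\ell E(z)_j\Big|<\frac{a\ell}{2}+4m\cdot\frac{\ell}{8r}=a\ell,$$
and the sign is $E(z)_j$. □

Call a pair $(p,q)$ *active* if $p\in\mathrm{List}(u)$ and $q\in\mathrm{List}(v)$. No pair is active at the start of the stream. For each active pair, Algorithm 1 records how a few rows have changed since the last time the pair was inactive. We take the sign of zero to be $1$.

**Algorithm 1** Computing $f$

```
Seed: the sample, and independent coins for the decoder of Lemma 4.
      R(i) is the set of positions read by the decoder for index i.
On each update:
 1: update the stored entries and recompute both lists
 2: discard the record of every pair that is no longer active
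 3: for each pair (p,q) that has just become active do
 4:     side(p,q) ← 1 if p was not in List(u) before the update, else 2
 5:     create zero counters for the entries in rows R(q) of u and R(p) of v
 6: end for
 7: apply the update, modulo 4m+1, to every counter for the updated entry
At the end (output arbitrarily unless exactly one pair (p,q) is active):
 8: if side(p,q) = 1 then
 9:     decode index q, answering query j by sign(res(counters of u_j) · c_p)
10: else
11:     decode index p, answering query j by sign(res(counters of v_j) · c_q)
12: end if
```

**Theorem 7.** *For every $0<\alpha<1$ there is a constant $C$ such that the following holds for all sufficiently large $n$. Let $1\le a\le m$ be integers with $r=m/a\le n^{\alpha/10}$. There is a partial Boolean function $f$, with domain contained in $\mathbb Z^n_{|a|}$, such that:*

1. *For every $L\ge2$, a randomized automaton $\mathcal A$ computes $f$ with error $1/100$ up to length $L$, and*
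$$S(\mathcal A,m)\le C\big(r^4\log L+r^8\log^Cn\big)\log(2m).$$
2. *Every distribution on path independent automata that computes $f$ with error $1/3$ includes an automaton with at least $2^{n^{1-\alpha}}$ states on $\mathbb Z^n_{|a|}$.*

*Proof.* The second conclusion follows from Lemma 5 and (2). For the first, run Algorithm 1 using the sampler of Lemma 3, with accuracy $\xi$ and failure probability $\eta=1/(400(L+1)(k+1))$. The sample size and the seed length are $O(r^4\log(nL))$.

Fix a stream of length at most $L$ that ends at $u=M(z,p)$ and $v=M(z',q)$, with $z_q=z'_p$. At most $2(L+1)$ matrices occur as $u$ or $v$ during the stream. The expression averaged on the right of (3) lies in $[-r^2,r^2]$, and $r^2\xi=\beta$. By a union bound, the sample is accurate for all of these matrices with probability at least $1-1/200$. Fix such a sample.

By the first part of Lemma 6, the only active pair at the end is $(p,q)$. Let $t_0$ be the last time it was inactive, and let $u^0,v^0$ be the matrices at that time. The counters of this pair hold the selected rows of $u-u^0$ and $v-v^0$, modulo $4m+1$.

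If $\mathrm{side}(p,q)=1$, then $p\notin\mathrm{List}(u^0)$. By the second part of Lemma 6, the word
$$\Big(\operatorname{sign}\big(\mathrm{res}(u_j-u^0_j)\cdot c_p\big)\Big)_{j\in[B]}$$
is within distance $B/2000$ of $E(z)$. Both $t_0$ and this word are determined by the stream and the sample, so they are independent of the decoder's coins. The output is therefore $z_q$ with probability at least $1-1/200$. If $\mathrm{side}(p,q)=2$, then $q\notin\mathrm{List}(v^0)$, and the same argument gives $z'_p$. The total error is at most $1/100$.

For the space bound, consider any seed and any stream, of any length, whose frequency lies in $\mathbb Z^n_{|m|}$. Each stored entry has one of $2m+1$ values, and these entries determine the lists. The first rule does not apply, so at most $D^2=O(r^4)$ pairs are active. Each has one side bit and $\ell(\log n)^{O(1/\alpha)}$ counters modulo $4m+1$. Since $\ell=O(r^4\log^2n)$, the bound follows. □

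Taking $a=m$ and $\log L=\lfloor S/(2C\log(2m))\rfloor$ gives final space at most $S$ whenever $S\ge2C\log^Cn\log(2m)$. This proves the middle column of the table.

# 4 Reduction to Linear Sketches

Let $1\le h\le m$ and $0<\epsilon<1/2$. Until the proof of Theorem 11, assume that $h$ is odd. Let $\mathcal A$ be a randomized automaton such that, for each seed, at most $K$ states are reached by streams with frequency in $\{0,\ldots,h\}^n$. Put
$$s=\log\frac{8K}{\epsilon},\qquad T=h\Big\lceil\frac{16n^4m^2}{\epsilon^2}\Big\rceil^2,\qquad J=\Big\lceil2^{s\kappa_T}\ln\frac{4T}{\epsilon}\Big\rceil,$$
with $\kappa_T$ as in Theorem 1. Call a product $U_1\times\cdots\times U_t$ of subsets of $\{0,\ldots,h\}^n$ *large* if its size is at least $2^{-st}(h+1)^{nt}$.

For $t\in[T]$ and $j\in[J]$, choose $\lambda_{t,j}$ uniformly in $\{0,\ldots,(t-1)h\}^n$. The $t$-th *tour* is the zero-frequency stream
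$$\tau_t=\langle-\lambda_{t,1}\rangle\circ\langle\lambda_{t,1}\rangle\circ\cdots\circ\langle-\lambda_{t,J}\rangle\circ\langle\lambda_{t,J}\rangle.$$
Choose $X_1,\ldots,X_T$ uniformly in $\{0,\ldots,h\}^n$. All these choices are independent of each other and of the seed. Write
$$\sigma(x_1,\ldots,x_t)=\langle x_1\rangle\circ\tau_1\circ\cdots\circ\langle x_t\rangle\circ\tau_t.$$

**Lemma 8.** *To each choice of the seed and the tours one can assign a family of disjoint large products $U_1\times\cdots\times U_T$ such that:*

1. *The state $o\oplus\sigma(x_1,\ldots,x_T)$ is constant on each product.*
2. *With probability at least $1-\epsilon/2$ over all random choices, $(X_1,\ldots,X_T)$ lies in one of the products.*

*Proof.* Fix the seed and the tours. We build a tree whose nodes at depth $t$ are disjoint products $U_1\times\cdots\times U_t$, on each of which $o\oplus\sigma(x_1,\ldots,x_t)$ is constant. The root is the empty product. We regard it as large, with state $o$ and sumset $\{0\}$.

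Consider a node at depth $t-1$, with state $c$ and sumset $\Sigma=U_1+\cdots+U_{t-1}$. If no $\lambda_{t,j}$ lies in $\Sigma$, call the node *missed* and give it no children. Otherwise take the first $j$ with $\lambda_{t,j}\in\Sigma$, and choose $(x'_1,\ldots,x'_{t-1})$ in the node with sum $\lambda_{t,j}$. Let $\tau'$ be the prefix of $\tau_t$ that ends with $\langle-\lambda_{t,j}\rangle$. For every $x\in\{0,\ldots,h\}^n$,
$$c\oplus\big(\langle x\rangle\circ\tau'\big)=o\oplus\big(\sigma(x'_1,\ldots,x'_{t-1})\circ\langle x\rangle\circ\tau'\big).$$
The stream on the right has frequency $\lambda_{t,j}+x-\lambda_{t,j}=x$. Hence the left side takes at most $K$ values as $x$ varies. Each nonempty level set $U_t$ of this map defines a child $U_1\times\cdots\times U_t$. The rest of $\tau_t$ is fixed, so the state after the whole tour is constant on each child.

Our family consists of the large nodes at depth $T$. The first property holds by construction. For the second, follow $(X_1,\ldots,X_T)$ down the tree. It can fail to reach the family only by meeting a node that is not large, or a large node that is missed.

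There are at most $K^t$ nodes at depth $t$. The probability of meeting a node that is not large is therefore at most
$$\sum_{t\ge1}(K2^{-s})^t=\sum_{t\ge1}(\epsilon/8)^t\le\epsilon/4.$$

For a large node at depth $t\ge1$, Theorem 1 gives
$$|U_1+\cdots+U_t|\ge\big(2^{-s}(h+1)^n\big)^{\kappa_t}=2^{-s\kappa_t}(th+1)^n.$$
Its sumset thus has density at least $2^{-s\kappa_T}$ in $\{0,\ldots,th\}^n$. This also holds at the root. The node reached at depth $t<T$ is determined by the seed, the first $t$ tours and $X_1,\ldots,X_t$, so it is independent of the points $\lambda_{t+1,j}$. If it is large, it is missed with probability at most $(1-2^{-s\kappa_T})^J\le\epsilon/(4T)$. Summing over the $T$ depths completes the proof. □

Next we show that the sum of a random point of a large product has many approximate periods.

**Lemma 9.** *Suppose that $s+1\le n$. Let $(X_1,\ldots,X_T)$ be uniform on a large product $U_1\times\cdots\times U_T$, and let $Z=X_1+\cdots+X_T$. There is a set $V\subseteq\{0,1\}^n$ with $|V|\ge2^{n-s-2}$ such that*
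$$d_{TV}(Z+v,Z)\le\frac{\epsilon}{2nm}\qquad\text{for all }v\in V-V.$$

*Proof.* The numbers $s_t=\log((h+1)^n/|U_t|)$ are nonnegative and sum to at most $sT$. So at least $T/(s+1)$ indices have $s_t\le s+1$. By (1), $\sum_tI(X_t;Z)\le H(Z)\le n\ln(Th+1)$. Hence some index $t$ with $s_t\le s+1$ satisfies
$$I(X_t;Z)\le\frac{(s+1)n\ln(Th+1)}{T}\le n^2\sqrt{\frac hT}\le\iota,\qquad\text{where }\iota=\frac{\epsilon^2}{16n^2m^2}.$$
Here we used $\ln(1+y)\le\sqrt y$.

Let $Z'=Z-X_t$, which is independent of $X_t$. The mutual information above is the mean of $D_{KL}(Z'+x\,\|\,Z)$ over $x\in U_t$. By the inequalities of Markov and Pinsker, the set
$$U=\{x\in U_t:d_{TV}(Z'+x,Z)\le\sqrt\iota\}$$
contains at least half of $U_t$. For $x,x'\in U$, the triangle inequality and a translation give $d_{TV}(Z'+x-x',Z')\le2\sqrt\iota$. Adding the independent variable $X_t$ gives
$$d_{TV}(Z+x-x',Z)\le2\sqrt\iota=\frac{\epsilon}{2nm}.$$

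The set $U$ has density at least $2^{-s-2}$ in $\{0,\ldots,h\}^n$. Since $h$ is odd, this box is a disjoint union of translates of $\{0,1\}^n$, and $U$ has at least the same density in one of them. Translate that part of $U$ back to $\{0,1\}^n$ to obtain $V$. □

**Lemma 10.** *Let $V\subseteq\{0,1\}^n$ with $|V|\ge2^{n-d}$. There is an $n\times n$ matrix $\Pi$, with entries in $\{-1,0,1\}$ and at most $d$ nonzero rows, such that for every $y\in\mathbb Z^n$ the vector $y-\Pi y$ is a sum of at most $\|y\|_1$ elements of $V-V$.*

*Proof.* Choose a maximal set $I\subseteq[n]$ that contains the support of no nonzero vector of $V-V$. Distinct points of $V$ differ somewhere outside $I$. Thus $|V|\le2^{n-|I|}$, and $|I|\le d$.

For each $i\notin I$, maximality gives a vector $v^{(i)}\in V-V$ that is supported in $I\cup\{i\}$ and has a nonzero $i$-th entry. Since $V-V$ is a symmetric subset of $\{-1,0,1\}^n$, we may take this entry to be $1$. Define
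$$\Pi y=y-\sum_{i\notin I}y_iv^{(i)}.$$
The $i$-th column of $\Pi$ is $e_i$ for $i\in I$, and $e_i-v^{(i)}$ otherwise. Each column is supported in $I$ and has entries in $\{-1,0,1\}$. The last assertion follows from the definition and the symmetry of $V-V$. □

The three lemmas together give the reduction.

**Theorem 11.** *Let $1\le h\le m$ be integers and let $0<\epsilon<1/2$. Suppose that, for each seed, the automaton $\mathcal A$ reaches at most $K$ states on streams with frequency in $\{0,\ldots,h\}^n$. There is a length*
$$L=(nm/\epsilon)^{O(1)}\cdot(8K/\epsilon)^{O(\log(nm/\epsilon)/\log(h+1))}$$
*with the following property. If $\mathcal A$ solves a problem on $\mathbb Z^n_{|m|}$ with error $\delta$ up to length $L$, then there is a distribution on pairs $(A,\mathrm{Dec})$ such that:*

1. *Each matrix $A$ has entries in $\{-1,0,1\}$ and at most $\log K+\log(1/\epsilon)+5$ rows.*
2. *For every $y\in\mathbb Z^n_{|m|}$, the output $\mathrm{Dec}(Ay)$ is valid with probability at least $1-\delta-\epsilon$.*

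*With error $\delta+2\epsilon$, the distribution can be taken to be uniform on $O(\epsilon^{-2}n\log(2m))$ pairs.*

*Proof.* If $h$ is even, replace it by $h-1$. This preserves the hypothesis and changes only the constants in $L$. Set $L=5JT^2nm$, which has the stated form. If $s+2\ge n$, take $A$ to be the identity and decode by running $\mathcal A$ on $\langle y\rangle$. So assume that $s+2<n$.

Sample the seed, the tours and $X_1,\ldots,X_T$. Put
$$Z=\sum_tX_t,\qquad c=o\oplus\sigma(X_1,\ldots,X_T),\qquad g(w)=\phi(c\oplus\langle w\rangle).$$
If $(X_1,\ldots,X_T)$ lies in none of the products of Lemma 8, use the zero matrix and any output. Otherwise apply Lemma 9 to its product, and then Lemma 10 with $d=s+2$. We make these choices so that $\Pi$ depends only on the product. Let $A$ consist of the nonzero rows of $\Pi$, and define
$$\mathrm{Dec}(Ay)=g(\Pi y-Z).$$
Nothing in the choice of $A$ or $\mathrm{Dec}$ depends on $y$. Since $s+2=\log K+\log(1/\epsilon)+5$, the first conclusion holds.

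Fix $y\in\mathbb Z^n_{|m|}$. The stream $\sigma(X_1,\ldots,X_T)\circ\langle y-Z\rangle$ is independent of the seed and has frequency $y$. Its length is at most
$$T(nh+2JnTh)+nm+nTh\le L.$$
Hence $g(y-Z)$ is invalid for $y$ with probability at most $\delta$.

Now condition on the seed, the tours, and a product of Lemma 8 that contains $(X_1,\ldots,X_T)$. This fixes $c$, $g$ and $\Pi$, and leaves $(X_1,\ldots,X_T)$ uniform on the product. By Lemmas 9 and 10 and the triangle inequality,
$$d_{TV}(y-Z,\;\Pi y-Z)\le\|y\|_1\cdot\frac{\epsilon}{2nm}\le\frac\epsilon2.$$
Replacing $g(y-Z)$ by $g(\Pi y-Z)$ thus raises the conditional error by at most $\epsilon/2$. The probability of lying in no product is at most $\epsilon/2$. This proves the second conclusion.

The last assertion is Newman's argument [18], used as in [17]. Draw $O(\epsilon^{-2}n\log(2m))$ independent pairs. By Hoeffding's inequality, for each $y$ the fraction of pairs that err exceeds $\delta+2\epsilon$ with probability less than $(2m+1)^{-n}$. Some choice of pairs is therefore good for all $y$. □

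Fix $\epsilon$ and let $S=S(\mathcal A,m)\ge1$, so that we may take $K\le2^S$. The choice $h=1$ gives $L=(nm)^{O(S)}$ for $n\ge2$. If $m\ge n$, the choice $h=m$ gives $L=2^{O(S)}\mathrm{poly}(m)$. In both cases $Ay$ takes at most $(2nm+1)^{S+O(1)}$ values on the box. This proves the last column of the table.

**Remark.** Take $h=1$ and suppose that $K$ bounds the number of states on the larger box $\{0,\ldots,T\}^n$. Then Lemma 8 holds with empty tours, and the proof uses only streams of length $\mathrm{poly}(nm/\epsilon)$, in line with [12]. The tours are thus the only exponential part of the construction. Theorem 7 shows that exponential length cannot be avoided when space is measured on the original box.

# A Proof of Lemma 4

*Proof.* Let $\mu=\lceil\log n\rceil$ and $b=\lceil12/\alpha\rceil$. Let $\mathbb F$ be a field whose size $Q$ is a power of two in $[\mu^b,2\mu^b)$. Choose $d$ with $Q^{d+1}\le N<Q^{d+2}$. For large $n$ we have $1\le d\le\mu$. Fix $G\subseteq\mathbb F$ of size $\lfloor Q/(2\mu)\rfloor$, and put $k=|G|^d$ and $B=Q^{d+1}$. Since $|G|\ge Q/(4\mu)\ge Q^{1-3/b}$, for large $n$ we have
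$$k\ge(N/Q^2)^{1-\alpha/4}\ge Nn^{-\alpha/3}.$$

Identify a message with a function $G^d\to\{0,1\}\subseteq\mathbb F$. Extend it to a polynomial of degree less than $|G|$ in each variable. The total degree is at most $d(|G|-1)\le Q/2-1$. The codeword lists the values of this polynomial on $\mathbb F^d$, each encoded by the binary Hadamard code of length $Q$ and written with signs.

To decode position $i\in G^d$, choose $w\in\mathbb F^d$ uniformly, using $d\log Q\le\log n$ random bits. Read all $Q$ bits at each point $i+tw$ with $t\in\mathbb F\setminus\{0\}$. This makes fewer than $Q^2=(\log n)^{O(1/\alpha)}$ queries. Each of these points is uniform in $\mathbb F^d$, so the expected fraction of corrupted answers is at most $1/2000$. By Markov's inequality, the fraction is below $1/10$ with probability at least $1-1/200$.

Distinct univariate polynomials of degree at most $Q/2-1$ differ at more than half of the nonzero points of $\mathbb F$. Their Hadamard encodings therefore have relative distance greater than $1/4$. When fewer than $1/10$ of the answers are corrupted, the nearest such encoding is that of the restriction of our polynomial to the line. Its value at $t=0$ is the requested bit. □
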